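# HOW OFTEN COMPLEX MAXIMUM LIKELIHOOD ICA LOSES STABILITY ON A FINITE SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known conditions for local stability of complex maximum likelihood (ML) independent component analysis (ICA) concern the expected update. We determine how far they extend to the batch update computed from $T$ samples. We consider the circular generalized Gaussian score of shape $0<c<1$ and a fixed number of light-tailed, possibly noncircular sources. Their densities are continuous and positive at zero, and the expected update is stable up to phase. For every admissible fixed step size, the probability that a small fixed neighborhood of the separating solution contains *no* stable equilibrium is $(K+o(1))T^{-c/(1-c)}$ with $0<K<\infty$. For $c<1/2$ this also holds in continuous time. We give $K$ in closed form for identically distributed circular sources. Conversely, from a fixed nearby starting point the algorithm converges, except with a probability of the same order up to logarithmic factors. For $c<1/2$ it does so although the neighborhood contains polynomially many singular local minima. For a fixed step size we also find, up to logarithmic factors, the radius on which the score must be smoothed to remove the failure.

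***Index Terms—*** Independent component analysis, Maximum likelihood, Local stability, Finite samples, Generalized Gaussian density

## 1. INTRODUCTION

In complex ICA one observes $x=As$, where $s\in\mathbb C^N$ has independent entries and $A$ is invertible, and looks for a matrix $W$ such that $Wx$ recovers the sources. Sparse sources are commonly modeled by generalized Gaussian densities (GGDs) of shape $c<1$, with $c=1/2$ giving the Laplace model. The matrix $W$ is then computed by a natural gradient iteration.

Amari *et al.* [1] and Cardoso [2] analyzed the local stability of this iteration for real signals. Li and Adalı [3] obtained the complex conditions. They found that matched non-Gaussian circular GGDs satisfy them, apart from the neutral phase directions. They also recalled that small shapes cause difficulties in the real case [4]. Later work gives the complex Cramér–Rao bound [5] and a recent treatment of real stability with the true score [6]. All of these results concern expectations.

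A batch algorithm uses a sample average. The usual theorem for transferring stability from expectations to samples [7] assumes a sub-exponential Hessian and gives an exponentially small failure probability. It does not apply for $c<1$, where the Hessian of one sample has a polynomial tail. Wang, Díaz and Jiang [8] recently showed that nonsmooth sample costs can have spurious minima that the expected cost lacks. They observed numerically that subgradient methods seldom stop at these minima. The closest quantitative result that we know is due to Drezner and Simchi-Levi [9]: the spatial median of $n$ uniform points in a disc is a data point with probability about $1/n$. That is a convex location problem with the same singularity as our case $c=1/2$.

In this paper, we find the exact asymptotic probability that the conclusion of [3] fails on a sample, for every $0<c<1$. This lower bound holds for all initializations, because it concerns the existence of a stable equilibrium near the solution. We then prove a convergence theorem with the same exponent. The latter depends on the data being complex: for real data and $c\le1/2$ there is never a stable equilibrium. Throughout, $N$ is fixed and the analysis is local.

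## 2. WIRTINGER DERIVATIVES OF A SINGULAR SCORE

Fix $0<c<1$ and put
$$p=2c,\qquad \nu=\frac{c}{1-c},\qquad \tau=T^{-1/(2-p)},$$
so that $\tau^{p-2}=T$ and $T\tau^2=T^{-\nu}$. The score of the density proportional to $\exp(-|z|^{2c}/c)$ is $\phi(z)=|z|^{p-2}z$. This is the function $\psi^*$ of [3]. For $z\ne0$, Wirtinger calculus gives
$$D\phi(z)h=c|z|^{p-2}h+(c-1)|z|^{p-4}z^2h^* .$$
As a symmetric operator on $\mathbb C=\mathbb R^2$, it has the eigenvalues
$$(p-1)|z|^{p-2}\ \text{ along } z,\qquad |z|^{p-2}\ \text{ orthogonally to } z. \tag{1}$$
They are unbounded, but locally integrable in the plane.

All operators below are real-linear. Matrices carry the inner product $\operatorname{Re}\operatorname{tr}(X^HZ)$, and $|\cdot|$ is the Euclidean or Frobenius norm. For $y\in\mathbb C^N$ let $\ell_{i,y}Z=(Zy)_i$. Its adjoint is $\ell_{i,y}^\dagger\lambda=\lambda e_iy^H$, and $\ell_{i,y}\ell_{i,y}^\dagger=|y|^2$.

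## 3. COMPLEX ML ICA ON A FINITE SAMPLE

Let $N\ge2$. We make the following assumption on the sources.

**(A1)** The sources are independent, have zero mean, and are scaled so that $E|s_i|^p=1$. Their densities $f_i$ are continuous, $f_i(0)>0$, and $f_i(z)\le C\exp(-|z|^q)$ for some $0<q\le1$.

Write $f=\prod_if_i$. Given independent sample vectors $\mathbf s_1,\dots,\mathbf s_T$, put $G=WA$ and $y_t=G\mathbf s_t$, with entries $y_{it}$. The cost and its relative gradient are
$$L(G)=\frac1{pT}\sum_{t,i}|y_{it}|^p-\log|\det G|,\qquad R(G)=\frac1T\sum_t\phi(y_t)y_t^H-I,$$
where $\phi$ acts entrywise. The batch form of the update in [3] is
$$G\leftarrow(I-\mu R(G))G\quad(\mu>0),\qquad \dot G=-R(G)G\quad(\mu=0). \tag{2}$$
Thus $\mu=0$ is our notation for continuous time. The Hessian of $Z\mapsto L((I+Z)G)$ at zero is
$$H_GZ=Z^H+\frac1T\sum_{t,i}\ell_{i,y_t}^\dagger D\phi(y_{it})\,\ell_{i,y_t}Z, \tag{3}$$
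and the product rule gives
$$DR(G)[ZG]=H_GZ+R(G)Z^H. \tag{4}$$

The update commutes with changes of the row phases. We remove this freedom by working in the space $V$ of matrices with real diagonal, and put
$$U=\{G\in V:|G-I|<\varepsilon\}.$$
Note that $R$ takes values in $V$.

An *equilibrium* is a zero of $R$ at which all $y_{it}\ne0$. Where an output vanishes the Hessian does not exist, and for $c\le1/2$ the update itself is undefined. At an equilibrium, (4) and phase invariance show that $H_G$ vanishes on $V^\perp$. The linearization of (2) on $V$ is $I-\mu H_G$, or $-H_G$ in continuous time.

We call a symmetric operator $H$ on $V$ *stable* if $H\succ0$ and $\mu H\prec2$. We call it *weakly stable* if the non-strict inequalities hold. The same terms apply to an equilibrium through $H_G$. A stable equilibrium attracts a neighborhood, up to phases. An equilibrium that is not weakly stable has an expanding direction.

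By (A1), $ER(I)=0$. Let $H_0=EH_I$, which also vanishes on $V^\perp$. Its inverse is always taken on $V$.

**(A2)** $H_0$ is stable, and either $\mu>0$ or $c<1/2$.

On real diagonal matrices $H_0$ is multiplication by $p$. Its positivity on off-diagonal matrices is the content of conditions (10)–(12) of [3]. So (A2) asks for those conditions and a step size at which the expected iteration is stable.

## 4. STABILITY OF THE SAMPLE UPDATE

Stability is lost when a single output sample falls within a distance of order $\tau$ from zero. To describe its effect, take an index $i$ and a vector $v\ne0$ with $v_i=0$. Write $\ell=\ell_{i,v}$, and for $\zeta\in\mathbb C\setminus\{0\}$ define
$$J=\ell H_0^{-1}\ell^\dagger,\qquad \chi(\zeta)=\zeta+J\phi(\zeta),\qquad H(\zeta)=H_0+\ell^\dagger D\phi(\zeta)\ell. \tag{5}$$
Let $\mathcal S$ be the set of $\zeta$ for which $H(\zeta)$ is stable, and let $\mathcal D_i(v)=\mathbb C\setminus\chi(\mathcal S)$. With $s^{(i)}$ denoting the source vector with its $i$th entry set to zero, put
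$$K=\sum_{i=1}^Nf_i(0)\,E\big\{\operatorname{area}\mathcal D_i(s^{(i)})\big\}. \tag{6}$$

In Theorems 1–3 we assume (A1) and (A2), fix any sufficiently small $\varepsilon>0$, and let $T\to\infty$.

**Theorem 1** *We have $0<K<\infty$ and*
$$P\{U\text{ contains no stable equilibrium}\}=(K+o(1))\,T^{-c/(1-c)}. \tag{7}$$
*The same formula holds with "weakly stable" in place of "stable".*

For $c<1/2$, the case $\mu=0$ describes samples on which every equilibrium in $U$ has a direction of negative curvature. On these samples no step size gives a stable equilibrium, even if it is chosen after seeing the data.

**Theorem 2** *Fix $G_0\in V$ with $|G_0-I|\le\varepsilon/2$. There is a constant $C$ such that, for large $T$, the following holds with probability at least $1-T^{-c/(1-c)}(\log T)^C$. The set $U$ contains exactly one weakly stable equilibrium. It is stable and equals $I+o(1)$. The algorithm (2) started at $G_0$ is defined for all time and converges to it up to row phases.*

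By Theorem 1 the exponent is optimal. For $c<1/2$ and $\mu=0$, the starting point must be fixed before the sample is drawn, for the following reason.

**Proposition 1** *Assume (A1) and $c<1/2$. There is $k>0$ such that, almost surely for all large $T$, the restriction of $L$ to $U$ has at least $kT^{N(N-1)}$ strict local minima at which some outputs vanish.*

These minima are analogues of the basic solutions in $\ell_p$ minimization [10]. Since $L$ decreases along the flow, each of them traps all trajectories that start close enough. Theorem 2 says that a prescribed trajectory misses all of them with high probability.

The real case behaves differently. For real data and $p\le1$, the sum in (3) is negative semidefinite on real matrices by (1). A real antisymmetric $Z$ therefore gives $\langle Z,H_GZ\rangle\le-|Z|^2$, so no equilibrium is weakly stable, whatever the sample size.

In practice the score is often regularized. A *smoothing at radius $\sigma$* is a $C^1$ map $z\mapsto k(|z|)z$ on $\mathbb C$, with $k$ real, that equals $\phi$ for $|z|\ge\sigma$. For such a score we allow equilibria with vanishing outputs.

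**Theorem 3** *Let $\mu>0$. For any sequence of smoothings at radii $\sigma_T=o(\tau)$, Theorem 1 holds with the same $K$. On the other hand, there are smoothings at radii $\tau(\log T)^C$ for which the probability in (7) is $O(T^{-k})$ for every $k$.*

The proofs are given in Appendix A.

## 5. EXAMPLES

Suppose that the sources are circular and identically distributed. Put
$$\kappa=c\,E|s_1|^{p-2}\,E|s_1|^2,$$
which is the product $\beta\delta$ of [3]. For off-diagonal $Z$ we have $H_0Z=\kappa Z+Z^H$. Hence $H_0$ is stable exactly when $\kappa>1$ and $\mu<2/(\kappa+1)$. Moreover,
$$J=a|v|^2,\qquad a=\frac{\kappa}{\kappa^2-1}.$$

Let $w=|v|^2|\zeta|^{p-2}$. By (1), $H(\zeta)$ differs from $H_0$ only on two orthogonal invariant planes. On these planes it has the matrices
$$\begin{bmatrix}\kappa+(p-1)w&1\\1&\kappa\end{bmatrix},\qquad\begin{bmatrix}\kappa+w&1\\1&\kappa\end{bmatrix}.$$
It is therefore stable exactly when $w<w_*$, where
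$$w_*=\min\Big\{m-\frac1m,\ \frac1{(1-2c)a}\Big\},\qquad m=\frac2\mu-\kappa .$$
The first entry is omitted if $\mu=0$, and the second if $c\ge1/2$.

We have $\chi(\zeta)=(1+aw)\zeta$, whose radial derivative $1+(p-1)aw$ is positive for $w<w_*$. So $\mathcal D_i(v)$ is the disc of radius $(1+aw_*)(|v|^2/w_*)^{1/(2-p)}$, and
$$K=N\pi f_1(0)\,\frac{(1+aw_*)^2}{w_*^{1/(1-c)}}\;E\Big\{\Big(\sum_{j=2}^N|s_j|^2\Big)^{1/(1-c)}\Big\}. \tag{8}$$

For the matched GGD, $|s_1|^{2c}/c$ has a Gamma distribution of shape $1/c$. This gives
$$\pi f_1(0)=\frac{c^{-1/c}}{\Gamma(1+1/c)},\qquad \kappa=\frac{c^2\,\Gamma(2/c)}{\Gamma(1/c)^2}=E|s_1|^{2p-2}\,E|s_1|^2 .$$
The Cauchy–Schwarz inequality shows that $\kappa>1$. Thus (7) and (8) apply to the example of [3] for every $c<1$.

For Laplace sources we have $\kappa=3/2$, $E|s_1|^2=3/2$ and $E|s_1|^4=15/2$. For $0<\mu<4/5$, the failure probability is then asymptotic to
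$$\frac32\,N(N-1)(3N+4)\Big(\frac65+\frac1{w_*}\Big)^2\frac1T .$$
However small the step size, the coefficient of $1/T$ exceeds $43$ for two sources and $3386$ for eight.

## 6. CONCLUSIONS

For super-Gaussian GGD scores, under (A1) and (A2), stability of the expected update transfers to a sample with an error probability of exact order $T^{-c/(1-c)}$. The exponent tends to zero as the source model becomes sparser. The same exponent governs convergence from a fixed nearby point, and for a fixed step size the critical smoothing radius is $T^{-1/(2-2c)}$. In these last two statements we have not determined the logarithmic factors.

## A. APPENDIX

### A.1. Notation and three lemmas

Constants $C$ do not depend on $T$. The symbol $\tilde O$ hides powers of $\log T$, and *negligible* means $O(T^{-k})$ for every $k$. Put
$$B=(\log T)^{2/q},\qquad \Lambda=B^{4/(2-p)},\qquad \rho=\Lambda\tau,\qquad \eta=\frac{B^2\rho^{p-2}}T=B^{-2}.$$
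We condition every sample on $|\mathbf s_t|<B$. This preserves independence of the samples and changes probabilities negligibly. In particular $|y_t|\le2B$ on $U$.

Fix a smooth real function $k_0$ on $[0,\infty)$ with $k_0(x)=x^{c-1}$ for $x\ge1$. Let $\tilde\phi(z)=\rho^{p-2}k_0(|z|^2/\rho^2)z$. This is a smoothing at radius $\rho$, and
$$\|D\tilde\phi(z)\|+|\tilde\phi(z)|/|z|\le C\max(|z|,\rho)^{p-2}. \tag{9}$$
Let $\tilde R$ and $\tilde H$ be the corresponding gradient and Hessian. A superscript $S$ means that the samples in $S$ are omitted from the sums, with the factor $1/T$ unchanged. A pair $(i,t)$ is *near* at $G$ if $|y_{it}|\le\rho$.

In A.1 and A.2 the score in use is denoted by $\phi_T$. It is either $\phi$, in which case we set $\sigma_T=0$, or a smoothing as in the first part of Theorem 3. We put $g=\phi_T-\tilde\phi$, which vanishes for $|z|\ge\rho$.

**Lemma 1** *There are numbers $\epsilon_T\to0$ and a function $\omega(r)\to0$ as $r\to0$ with the following property. Let $\mathcal G_S$ be the event*
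$$\|\tilde H^S_G-H_0\|+|\tilde R^S(G)|\le\omega(|G-I|)+\epsilon_T\quad\text{for all }G\in U. \tag{10}$$
*Let $\mathcal G$ be the event that $\mathcal G_S$ holds for all $|S|\le\log T$ and that, at every $G\in U$, at most $\log T$ samples have a near pair. Then $P(\mathcal G^c)$ is negligible.*

*Proof* The density of $y=Gs$ is at most $C\exp(-|y/2|^q)$, and $|y|^2\sum_i|y_i|^{p-2}$ is integrable against this bound. By (9) and dominated convergence, the means of $\tilde H_G$ and $\tilde R(G)$ converge uniformly on $U$. The limits are continuous in $G$ and equal $H_0$ and $0$ at $G=I$.

Before division by $T$, each summand has norm at most $C\eta T$ and mean norm at most $C$. Its variance is thus at most $C\eta T$. By Bernstein's inequality, a deviation of $1/\log T$ at a given $G$ has probability at most
$$C\exp\big(-1/(C\eta\log^2T)\big)\le C\exp(-\log^2T/C).$$
The summands have Lipschitz constants in $G$ that are polynomial in $T$, so a net of polynomial size makes the estimate uniform. Omitting $\log T$ samples changes the averages by at most $C\eta\log T=o(1)$.

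At a given $G$, the probability that more than $\log T$ samples satisfy $\min_i|y_{it}|\le2\rho$ is at most $(CT\rho^2)^{\log T}$, which is negligible. A net of mesh $\rho/B$ completes the proof. ∎

The event $\mathcal G_S$ depends only on the samples outside $S$. On this event, (10) also holds for $\tilde H$ and $\tilde R$, with an extra $o(1)$, whatever the values of the samples in $S$.

By (4), the maps $\tilde R^S,\tilde R:U\to V$ then have derivatives as close to $H_0$ as we wish, once $\varepsilon$ is small and $T$ is large. They are therefore injective with uniformly Lipschitz inverses. The contraction $G\mapsto G-H_0^{-1}\tilde R(G)$ shows that $\tilde R$ has a unique zero $\tilde G=I+o(1)$. Put $\tilde y_t=\tilde G\mathbf s_t$.

**Lemma 2** *Let $|S|\le2$, and fix the samples outside $S$ so that $\mathcal G_S$ holds. The density of $(\tilde y_t)_{t\in S}$ is at most $C\prod_{t\in S}\exp(-|y_t/2|^q)$. It converges to $\prod_{t\in S}f(y_t)$, locally uniformly and uniformly in the fixed samples.*

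*Proof* By (9), $\|\partial\tilde R/\partial\mathbf s_t\|\le C\eta/B$. The implicit function theorem gives the same bound for $\partial\tilde G/\partial\mathbf s_t$. Hence $(\mathbf s_t)_{t\in S}\mapsto(\tilde y_t)_{t\in S}$ has derivative $I+o(1)$ on its convex domain. It is injective, its Jacobian is $1+o(1)$, and its image eventually contains any fixed compact set. Also $\tilde y_t=\mathbf s_t+o(|\mathbf s_t|)$. A change of variables gives both claims. ∎

The next proof is a change of variables of Kac–Rice type [11]. Its main point is that, for $p<1$, each singular term in (3) has only one positive eigenvalue.

**Lemma 3** *The probability that $\mathcal G$ holds and some weakly stable equilibrium in $U$ has at least two near pairs is $\tilde O(T^{-2\nu})$.*

*Proof* Fix a set $S$ of $k\le\log T$ samples, and fix the other samples so that $\mathcal G_S$ holds. We consider equilibria for which $S$ is exactly the set of samples having a near pair. For $y=(y_t)_{t\in S}$ define, wherever possible,
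$$M(y)=\frac1T\sum_{t\in S}\phi_T(y_t)y_t^H,\qquad G(y)=(\tilde R^S)^{-1}(-M(y)),\qquad \Psi(y)=\big(G(y)^{-1}y_t\big)_{t\in S}.$$
If such an equilibrium $G$ has outputs $y$, then $G=G(y)$ and $(\mathbf s_t)_{t\in S}=\Psi(y)$. Let $\mathcal Y$ be the set of $y$ arising from weakly stable equilibria with at least two near pairs. By the area formula, the conditional probability to be bounded is at most $C^k\int_{\mathcal Y}|\det D\Psi|$.

Let $\mathcal E X=(X\mathbf s_t)_{t\in S}$ for $X\in V$. Then
$$D\Psi=G^{-1}\big(I+\mathcal E(D\tilde R^S)^{-1}DM\big),$$
where $G^{-1}$ acts on each of the $k$ vectors. On $\mathcal Y$ we have $DR=D\tilde R^S+DM\,\mathcal E$. The identity $\det(I+XY)=\det(I+YX)$ and (4) now give
$$|\det D\Psi|=|\det G|^{-2k}\,\frac{|\det DR|}{|\det D\tilde R^S|}\le C^k\det(H_G|_V).$$

If $\mu>0$, the last determinant is bounded because $0\preceq H_G\preceq2/\mu$. If $\mu=0$, then $p<1$, and (1) and (3) give
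$$0\preceq H_G\preceq CI+\sum_{t\in S,\,i}w_{it}P_{it},\qquad w_{it}=4B^2|y_{it}|^{p-2}/T,$$
with orthogonal projections $P_{it}$ of real rank one. Adding them one at a time, the matrix determinant lemma yields $\det(H_G|_V)\le C\prod(1+w_{it})$. This bound therefore holds in both cases.

The integral of $1+w_{it}$ is at most $C\rho^2$ over $|y_{it}|\le\rho$, and at most $CB^2$ over $|y_{it}|\le2B$. Summing over $S$, the total probability is at most
$$CT\rho^4B^{2N}+\sum_{k\ge2}(CT\rho^2B^{2N})^k=\tilde O(T^{-2\nu}).$$
The first term covers two near pairs in a single sample. ∎

### A.2. Proof of Theorems 1 and 3

*Step 1: equilibria with one near pair.* Assume $\mathcal G$. Let $G\in U$ be a weakly stable equilibrium whose only near pair is $(i,t)$, and put $z=y_{it}$. Then $H_G$ is the sum of an operator of norm at most $C$ and $T^{-1}\ell_{i,y_t}^\dagger D\phi_T(z)\ell_{i,y_t}$.

For $z\ne0$, the latter has an eigenvalue of modulus $w=|\phi_T(z)||y_t|^2/(T|z|)$, coming from the direction orthogonal to $z$. If $\mu=0$, it also has the negative eigenvalue $(p-1)w$. In either case weak stability forces
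$$|\phi_T(z)|\,|y_t|^2/T\le C|z|. \tag{11}$$
For a smoothed score this is trivially true at $z=0$. Since $\tilde R(G)=-g(z)e_iy_t^H/T$, (9) and (11) give $|G-\tilde G|\le C|z|/|y_t|$. Consequently
$$|\tilde y_{it}|\le C_0|z|\le C_0\rho. \tag{12}$$

*Step 2: exceptional events.* Call a pair *close* if $|\tilde y_{it}|\le\Lambda^4\rho$, and let $\mathcal N$ be the number of close pairs. By Lemma 2,
$$E\{\mathcal N;\mathcal G\}=\tilde O(T^{-\nu}),\qquad E\{\mathcal N(\mathcal N-1);\mathcal G\}=\tilde O(T^{-2\nu}). \tag{13}$$
Let $\mathcal G'$ be $\mathcal G$ with three events removed:

- the event of Lemma 3;
- the event $\mathcal N\ge2$;
- the event that some pair has $|\tilde y_{it}|\le C_0\rho$ and $|\tilde y_t|\le\Lambda^{-2}$.

As $N\ge2$, the last has probability at most $CT\rho^2\Lambda^{-4}=o(T^{-\nu})$. Using $\mathcal N\le1+\mathcal N(\mathcal N-1)$, we get
$$P(\mathcal G'^c)+E\{\mathcal N;\mathcal G\setminus\mathcal G'\}=o(T^{-\nu}). \tag{14}$$

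On $\mathcal G'$, if no pair is near at $\tilde G$, then $\tilde G$ is an equilibrium with Hessian $H_0+o(1)$, and so it is stable. Otherwise exactly one pair is near at $\tilde G$. By symmetry take it to be $(i,1)$, and write
$$\tilde y_1=v+\tau\xi e_i,\qquad v_i=0,\quad|\xi|\le\Lambda,\quad\tfrac12\Lambda^{-2}\le|v|\le2B. \tag{15}$$
An equilibrium in $U$ with no near pair would equal $\tilde G$, which is now impossible. By the definition of $\mathcal G'$ and (12), every weakly stable equilibrium in $U$ has $(i,1)$ as its only near pair.

*Step 3: reduction to one complex equation.* Fix $b>0$ and consider $\zeta$ with
$$b|v|^{2/(2-p)}\le|\zeta|\le2\Lambda,\qquad\tau|\zeta|>\sigma_T. \tag{16}$$
All errors in this step are uniform over $\mathcal G'$, (15) and (16). Put $\lambda=g(\tau\zeta)/T$. By (9),
$$\lambda=\tau\phi(\zeta)+O(\eta\tau|\zeta|/B^2),\qquad|\lambda|\le C\tau|\zeta|/|v|^2\le C\Lambda^4\rho .$$
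With $\Pi$ the orthogonal projection onto $V$, consider the equation
$$\tilde R(G)+\Pi\big(\lambda e_i(G\mathbf s_1)^H\big)=0. \tag{17}$$
The added term and its derivative in $G$ are $o(1)$. So (17) has a unique solution $G_\zeta\in U$, which is $I+o(1)$ and is continuous in $\zeta$. Both $\mathbf s_1$ and $G_\zeta\mathbf s_1$ equal $v+o(|v|)$. Hence, with $\ell=\ell_{i,v}$,
$$G_\zeta-\tilde G=-H_0^{-1}\ell^\dagger\lambda+o(|\lambda||v|).$$
This displacement is at most $C\Lambda^2\rho$. It moves every output by $o(\Lambda^4\rho)$, so no pair other than $(i,1)$ is near at $G_\zeta$. Also,
$$\chi_T(\zeta):=\zeta-\tau^{-1}\big((G_\zeta-\tilde G)\mathbf s_1\big)_i=\chi(\zeta)+o(|\zeta|). \tag{18}$$

The equation $\chi_T(\zeta)=\xi$ says precisely that $(G_\zeta\mathbf s_1)_i=\tau\zeta$. When it holds, the argument of $\Pi$ in (17) already lies in $V$. Then $G_\zeta$ is an equilibrium, and by (3) its Hessian is $H(\zeta)+o(1)$.

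Conversely, suppose that an equilibrium in $U$ has $(i,1)$ as its only near pair, and that $\zeta=y_{i1}/\tau$ satisfies (16). Then it solves (17), so it equals $G_\zeta$ and $\chi_T(\zeta)=\xi$.

*Step 4: solving the equation.* Let $\mathcal S'$ be the set of $\zeta\ne0$ for which $H(\zeta)$ is weakly stable. The difference $\mathcal S'\setminus\mathcal S$ lies in the zero set of $\det H(\zeta)\det(2-\mu H(\zeta))$, with determinants taken on $V$. This function is real-analytic on $\mathbb C\setminus\{0\}$ and nonzero for large $|\zeta|$. Therefore $\chi(\mathcal S')\setminus\chi(\mathcal S)$ has area zero.

Since $\langle J^{-1}\chi(\zeta),\zeta\rangle\ge\langle J^{-1}\zeta,\zeta\rangle$, we also have
$$|\chi(\zeta)|\ge|\zeta|/C. \tag{19}$$
By (1) and (A2), $\mathcal S'$ is bounded away from zero. So $\mathcal D_i(v)$ contains a disc about zero, and $K>0$.

We now prove three statements about samples in $\mathcal G'$ that satisfy (15). Let $r(v)=C_1(1+|v|)^{2/(2-p)}$, with $C_1$ large.

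(a) *For large $T$, uniformly in $(\xi,v)$, a stable equilibrium exists in $U$ whenever $|\xi|\ge2r(v)$.* On the disc $|\zeta-\xi|\le|\xi|/2$ we have $|v|^2|\zeta|^{p-2}\le C_1^{p-2}$. Thus $H(\zeta)$ is stable with a uniform margin, and $|\chi_T(\zeta)-\zeta|\le|\zeta|/3\le|\xi|/2$. Brouwer's theorem applied to $\zeta\mapsto\xi+\zeta-\chi_T(\zeta)$ gives a solution. The same argument for $\chi$ puts $\mathcal D_i(v)$ inside the disc of radius $2r(v)$, so $K<\infty$.

(b) *For fixed $v\ne0$ and $\xi\in\chi(\mathcal S)$, a stable equilibrium exists in $U$ for large $T$.* Let $\xi=\chi(\zeta_0)$ with $\zeta_0\in\mathcal S$. Then
$$\det D\chi(\zeta_0)=\det H(\zeta_0)/\det H_0>0.$$
So $\chi-\xi$ has winding number one on small circles about $\zeta_0$. By (18) the same holds for $\chi_T-\xi$ when $T$ is large. We obtain solutions $\zeta_T\to\zeta_0$, and the corresponding equilibria are stable.

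(c) *For fixed $v\ne0$ and $\xi\notin\chi(\mathcal S')\cup\{0\}$, no weakly stable equilibrium exists in $U$ for large $T$.* Suppose that one exists along a sequence of samples with $T\to\infty$, and put $\zeta_T=y_{i1}/\tau$. By (12), $|\xi|/C_0\le|\zeta_T|\le\Lambda$. Since $\sigma_T=o(\tau)$, condition (16) holds eventually for a suitable $b$. By (18) and (19) the sequence $\zeta_T$ is bounded. Any limit point lies in $\mathcal S'$ and is mapped to $\xi$ by $\chi$, which is a contradiction.

*Step 5: integration.* Up to $o(T^{-\nu})$, the probability of either kind of failure is
$$T\sum_iP\{\text{failure},\ \mathcal G',\ |\tilde y_{i1}|\le\rho\}.$$
In the coordinates (15) the volume element is $\tau^2\,d\xi\,dv$, and $T\tau^2=T^{-\nu}$. By Lemma 2, the density of $\tilde y_1$ restricted to $\mathcal G_{\{1\}}$ tends to $f(v)=f_i(0)\prod_{j\ne i}f_j(v_j)$. By Lemma 1 and (14), restricting further to $\mathcal G'$ changes the sum by only $o(T^{-\nu})$.

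Statement (a) supplies the integrable majorant $C\exp(-|v/2|^q)\mathbf 1\{|\xi|\le2r(v)\}$. By (b) and (c), for almost every $(\xi,v)$, both kinds of failure eventually occur exactly when $\xi\in\mathcal D_i(v)$. Dominated convergence gives $(K+o(1))T^{-\nu}$.

This proves Theorem 1 and the first part of Theorem 3. For the second part use $\tilde\phi$ as the score. Then $\tilde G$ is a stable equilibrium on $\mathcal G$, and Lemma 1 applies. ∎

### A.3. Proof of Theorem 2

Now $\phi_T=\phi$. By (13) and (14), the event $\mathcal G'\cap\{\mathcal N=0\}$ has probability $1-\tilde O(T^{-\nu})$. On it, (12) shows that a weakly stable equilibrium in $U$ has no near pair. So $\tilde G$ is the only one, and it is stable.

On this event we also have $R=\tilde R$ in the ball of radius $\rho$ about $\tilde G$. We show below that the smoothed dynamics contracts toward $\tilde G$. It then suffices to prove that the true trajectory reaches this ball. To do so we vary one sample at a time, in the spirit of leave-one-out analysis [12].

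*Discrete time.* Let $\Phi(G)$ be $(I-\mu\tilde R(G))G$ with its rows rotated to make the diagonal positive. On $\mathcal G_{\{t\}}$, the derivative of $\Phi$ on $U$ is close to $I-\mu H_0$. So $\Phi$ is a uniform contraction with fixed point $\tilde G$, and its iterates $G_n$ from $G_0$ remain in $U$.

The map $\Phi$ is $(C\eta/B)$-Lipschitz in $\mathbf s_t$. By contraction the same is true of $G_n$, uniformly in $n$. For two values $\mathbf s_t,\mathbf s_t'$ we obtain
$$|G_n\mathbf s_t-G_n'\mathbf s_t'|\ge|\mathbf s_t-\mathbf s_t'|/4 .$$
Hence $G_n\mathbf s_t$ has conditional density at most $C$. The probability that some pair is near at some $G_n$ with $n\le\log^2T$ is therefore $\tilde O(T\rho^2)=\tilde O(T^{-\nu})$. Outside this event the true and smoothed iterations agree for these steps, and they reach the ball.

*Continuous time.* Here $p<1$, and the trajectory may pass through near pairs. We stop it when the accumulated singular curvature reaches a small constant. Related ideas are the avoidance criterion of [13] and the two-point estimates for Sobolev flows in [14].

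After the phases are normalized, the flow is $\dot G=-Q_GR(G)$. Here $Q_GX=XG-\Theta G$, where $\Theta$ is the imaginary diagonal matrix that puts the result in $V$. The operator $Q_G$ is smooth in $G$, and $Q_I$ is the identity on $V$. On $\mathcal G$, the derivative of $Q_G\tilde R(G)$ is close to $H_0$. Thus for some fixed $\gamma>0$,
$$\langle Q_G\tilde R(G)-Q_{G'}\tilde R(G'),\,G-G'\rangle\ge\gamma|G-G'|^2\qquad(G,G'\in U). \tag{20}$$

Write $R-\tilde R=\sum_t\Delta(y_t)$, with $\Delta(y)=g(y)y^H/T$, and put
$$h(y)=\frac{B^2}T\sum_i|y_i|^{p-2}\,\mathbf 1\{|y_i|\le\rho\}.$$
We have $\|Dg(z)\|+|g(z)|/|z|\le C|z|^{p-2}\mathbf 1\{|z|\le\rho\}$. Two nonzero points $z,z'$ of the plane can be joined by a path of length at most $C|z-z'|$ on which the modulus is at least $\min(|z|,|z'|)$. For $|y|,|y'|\le2B$ with nonzero entries, it follows that
$$|\Delta(y)|\le\frac{C\rho}Bh(y),\qquad|\Delta(y)-\Delta(y')|\le\frac CB\big(h(y)+h(y')\big)|y-y'|. \tag{21}$$

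Along the trajectory let $h_u=\sum_th(G(u)\mathbf s_t)$. Fix a small constant $\theta>0$. Let $\mathcal A_u$ be the event that $\mathcal G$ holds, the solution exists in $U$ with nonzero outputs on $[0,u]$, and $\int_0^uh_{u'}\,du'\le\theta$. Almost surely all outputs are nonzero at $G_0$. On $\mathcal A_u$, (20) and (21) give
$$|G(u)-\tilde G|\le e^{-\gamma u}|G_0-\tilde G|+C\theta\rho/B. \tag{22}$$
So the solution stays away from the boundary of $U$.

The smallest output modulus $x$ satisfies $|\dot x|\le C_Tx^{p-1}$ almost everywhere, with $C_T$ depending on $T$. This gives $|d\log x/du|\le C'_T(1+h_u)$. Hence no output can reach zero in finite time while $\int h\le\theta$. On $\mathcal G$, the event $\mathcal A_u$ can therefore fail only after $\int h$ has reached $\theta$.

Take two data sets in $\mathcal A_u$ that differ only in sample $t$, and let $d$ be the distance between their trajectories. By (9), (20) and (21), almost everywhere on $[0,u]$,
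$$\dot d\le\big(-\gamma+C(h+h')\big)d+\frac CB(\eta+h+h')\,|\mathbf s_t-\mathbf s_t'|.$$
Since $d(0)=0$, Gronwall's inequality gives
$$d(u)\le\frac CBe^{2C\theta}\Big(\frac\eta\gamma+2\theta\Big)|\mathbf s_t-\mathbf s_t'|\le\frac{|\mathbf s_t-\mathbf s_t'|}{4B}$$
for small $\theta$ and large $T$. Thus $|G(u)\mathbf s_t-G'(u)\mathbf s_t'|\ge|\mathbf s_t-\mathbf s_t'|/4$.

On each section of $\mathcal A_u$, the map $\mathbf s_t\mapsto G(u)\mathbf s_t$ consequently has a 4-Lipschitz inverse. The law of $G(u)\mathbf s_t$ restricted to $\mathcal A_u$ then has density at most $C$, and
$$E\{h_u;\mathcal A_u\}\le CT\int_{|y|\le2B}h(y)\,dy\le CB^{2N}\rho^p=\tilde O(T^{-\nu}).$$
With $u_*=\log^2T$ we conclude that
$$P(\mathcal G\setminus\mathcal A_{u_*})\le\frac1\theta\int_0^{u_*}E\{h_u;\mathcal A_u\}\,du=\tilde O(T^{-\nu}).$$
On $\mathcal A_{u_*}$, (22) gives $|G(u_*)-\tilde G|<\rho$, as required. ∎

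### A.4. Proof of Proposition 1

Almost surely any $N$ samples are linearly independent. Fix a small $\varepsilon'>0$. Call a set of $N-1$ samples admissible for row $i$ if it is annihilated by a row vector whose $i$th entry is one and which lies within $\varepsilon'$ of $e_i^T$. This event has positive probability because $f_i$ is positive near zero. By the strong law for U-statistics, the fraction of admissible sets converges to a positive limit.

Choose an admissible set $S_i$ for every $i$. Multiply its annihilator by a positive number to obtain a row $g_i$ with $T^{-1}\sum_t|g_i\mathbf s_t|^p=1$. The inequality $\big||z|^p-|z'|^p\big|\le|z-z'|^p$ and the strong law show that these multipliers are uniformly close to one. So the matrix with rows $g_i$ lies in $U$. Different choices give different matrices, and there are at least $kT^{N(N-1)}$ of them.

Nearby matrices in $V$ have rows $(1+x_i)g_i+d_i$, with $x_i$ real and the $i$th entry of $d_i$ zero. The map $d_i\mapsto(d_i\mathbf s_t)_{t\in S_i}$ is injective, and all terms of $L$ other than those with $t\in S_i$ in row $i$ are smooth nearby. With constants $k',C'>0$ depending on the sample, the increase in $L$ is at least
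$$\sum_i\Big(\frac{(1+x_i)^p-1}p-\log(1+x_i)+k'|d_i|^p-C'|d_i|\Big).$$
Since $p<1$, this is positive for all small $(x,d)\ne0$. ∎

## B. REFERENCES

[1] S.-I. Amari, T.-P. Chen, and A. Cichocki, "Stability analysis of learning algorithms for blind source separation," *Neural Networks*, vol. 10, pp. 1345–1351, 1997.

[2] J.-F. Cardoso, "On the stability of source separation algorithms," *J. VLSI Signal Processing Systems*, vol. 26, pp. 7–14, 2000.

[3] H. Li and T. Adalı, "Stability analysis of complex maximum likelihood ICA using Wirtinger calculus," in *Proc. ICASSP*, 2008.

[4] S. Choi, A. Cichocki, and S.-I. Amari, "Local stability analysis of flexible independent component analysis algorithm," in *Proc. ICASSP*, vol. 6, pp. 3426–3429, 2000.

[5] B. Loesch and B. Yang, "Cramér–Rao bound for circular and noncircular complex independent component analysis," *IEEE Trans. Signal Processing*, vol. 61, 2013.

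[6] P. Forré, "Foundations of independent component analysis," arXiv:2608.13229, 2026.

[7] S. Mei, Y. Bai, and A. Montanari, "The landscape of empirical risk for nonconvex losses," *Ann. Statist.*, vol. 46, 2018.

[8] P. Wang, M. Díaz, and L. Jiang, "Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization," arXiv:2611.01384, 2026.

[9] Z. Drezner and D. Simchi-Levi, "Asymptotic behavior of the Weber location problem on the plane," *Ann. Oper. Res.*, vol. 40, 1992.

[10] D. Ge, X. Jiang, and Y. Ye, "A note on the complexity of $L_p$ minimization," *Math. Program.*, vol. 129, 2011.

[11] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[12] C. Ma, K. Wang, Y. Chi, and Y. Chen, "Implicit regularization in nonconvex statistical estimation," *Found. Comput. Math.*, vol. 20, 2020.

[13] M. Aizenman, "A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$," *Duke Math. J.*, vol. 45, 1978.

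[14] G. Crippa and C. De Lellis, "Estimates and regularity results for the DiPerna–Lions flow," *J. Reine Angew. Math.*, vol. 616, 2008.
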